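\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}
\title{Capacity to Within a Constant Gap for the Two-user Gaussian Interference Channel with In-band Cooperation, Output Feedback and Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that share a band often share part of their noise. This paper considers a Gaussian network of two sources and two destinations. All four nodes are full-duplex, have $M$ antennas, and cooperate in-band. The channel gains and the nonsingular joint covariance of the noises are arbitrary. If each source receives noiseless output feedback from its own destination, then Tuninetti's outer bound for general cooperation is shown to be achievable to within $48M$ bits per user. The gap stays bounded as the noise covariance approaches a singular matrix, although the capacity can then grow by an unbounded amount. In the achievable scheme the sources beamform a description of the noise on which they never agree exactly. The result is used to compare modes of cooperation in the symmetric channel. Noise correlation lifts the V-curve of output feedback and breaks the equivalence between source and destination cooperation.
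\end{abstract}

\section{Introduction}
\label{sec:intro}
An outside transmitter that no node can decode acts as a noise common to the whole network. In the classical two-user Gaussian interference channel, whose capacity region is known to within one bit~\cite{etw}, the resulting correlation plays no role, because only the marginal channel to each destination matters. This is no longer so when the nodes cooperate.

Constant gap results are available for most single modes of cooperation. They cover the sum-capacity with in-band source or destination cooperation~\cite{pvs,pvd}, and the capacity region with conferencing encoders or decoders~\cite{wtt,wtr}. Suh and Tse~\cite{suhtse} found the capacity region with output feedback to within two bits. Their result was extended to other feedback patterns in the symmetric channel~\cite{sahai}, to multiple antennas~\cite{aaw} and to noisy feedback~\cite{quintero}. These results are proved for independent noises.

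Much less is known with correlated noises. Zhou and Yu~\cite{zhouyu} obtained a gap that is uniform in the correlation for the three-node relay channel. With two relays and a common interferer, however, the cut-set bound can already give the wrong pre-log~\cite{sps}. The work closest to ours is by Gastpar, Lapidoth, Steinberg and Wigger~\cite{glsw}. They determined the high-SNR sum-capacity of the two-receiver broadcast channel with feedback and correlated noises. They also showed that feedback can double the pre-log of the interference channel when its noises are perfectly correlated. Correlation therefore cannot be absorbed into the gap of~\cite{suhtse}.

For general cooperation, where all four nodes transmit and receive, Tuninetti~\cite{tun} added two sum-rate bounds to the cut-set bound. Her Gaussian model allows any nonsingular noise covariance. She observed that her proof remains valid when the sources are given the outputs of both destinations, and that the bound is loose for the channel without cooperation. This suggests a question. Is the bound approximately tight on the widest class of encoders that its proof allows, uniformly over the channel gains \emph{and} the noise covariance?

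\smallskip
Our main contribution is a positive answer for in-band cooperation. We show that the bound gives the whole capacity region to within $48M$ bits per user when each node has $M$ antennas. It suffices that each source hears its own destination. To our knowledge, no gap uniform in the noise correlation was known even for the single-antenna channel of~\cite{suhtse}. The feedback assumption cannot be dropped, and we make no claim about the capacity without it. We have not tried to optimize the constant.

\smallskip
The paper proceeds as follows. Section~\ref{sec:model} defines the channel. Section~\ref{sec:main} states the main result and relates it to earlier work. Section~\ref{sec:sym} treats the symmetric channel, and Section~\ref{sec:conc} concludes. The proof is in the Appendix.

\section{Channel Model}
\label{sec:model}

{\bf The Gaussian Network.}
Source $k\in\{1,2\}$ sends a message $W_k$ to destination $k+2$. The messages are independent and uniform. Each node has $M$ transmit and $M$ receive antennas, and
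\begin{equation}
Y_\ell=\sum_{i=1}^{4}\bH_{\ell,i}X_i+Z_\ell,\qquad \ell\in[1:4].
\label{eq:channel}
\end{equation}
The matrices $\bH_{\ell,i}\in\mathbb{C}^{M\times M}$ are fixed and known to all nodes. They may be singular or zero, so nodes with fewer antennas are included. The noise $(Z_1,\dots,Z_4)$ is i.i.d.\ over time and proper complex Gaussian, with zero mean and arbitrary covariance $\Sigma\succ0$. Each antenna has an average power constraint. Since the gains are arbitrary, we may normalize each constraint to $4$.

\smallskip
{\bf Types of Feedback.}
With \emph{direct feedback} the inputs at time $t$ have the form
\[
X_{1,t}(W_1,Y_1^{t-1},Y_3^{t-1}),\quad
X_{2,t}(W_2,Y_2^{t-1},Y_4^{t-1}),\quad
X_{3,t}(Y_3^{t-1}),\quad X_{4,t}(Y_4^{t-1}).
\]
With \emph{full feedback} each source may use both $Y_3^{t-1}$ and $Y_4^{t-1}$. This is the class of encoders identified in~\cite[Sec.~III]{tun}. Each destination decodes from its own outputs. The capacity regions, defined as usual with vanishing error probability, are denoted by $\mathcal{C}_{\rm dir}\subseteq\mathcal{C}_{\rm full}$.

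\smallskip
{\bf Notation.}
Logarithms are in base~2. Sets of nodes are written as strings, so that $Y_{234}=(Y_2,Y_3,Y_4)$. The covariance of $Z_J$ is $\Sigma_J$, and $\bH_{J,\mathcal{I}}$ is the gain matrix from $X_{\mathcal{I}}$ to $Y_J$. We set
\[
\Gamma_J^{\mathcal{I}}:=\bH_{J,\mathcal{I}}^*\Sigma_J^{-1}\bH_{J,\mathcal{I}},\qquad
\Gamma_J:=\Gamma_J^{12},\qquad
\psi(K,\Gamma):=\log\det(\bI+K\Gamma).
\]
The \emph{mirror image} of a formula is obtained by exchanging the two users, that is, $1\leftrightarrow2$ and $3\leftrightarrow4$. For a rate pair $R$, the pair $[R-g]^+$ has entries $\max\{R_k-g,0\}$.

\section{Main Result: A Gap Independent of the Noise Covariance}
\label{sec:main}

We first recall the outer bound. It follows from~\cite[Thms.~1 and~2]{tun} by taking $(Y_k,Y_3,Y_4)$ as the output of source $k$. We omit two cut-set inequalities that are not needed.

\begin{theorem}[\cite{tun}]
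\label{thm:outer}
The region $\mathcal{C}_{\rm full}$ is contained in the set $\mathcal{O}$ of pairs $R\in\mathbb{R}_+^2$ that satisfy
\begin{subequations}
\label{eq:outer}
\begin{align}
R_1&\le I(X_1;Y_{234}|X_{234}),\\
R_1&\le I(X_{124};Y_3|X_3),\\
R_1+R_2&\le I(X_{12};Y_{34}|X_{34}),\\
R_1+R_2&\le I(X_1;Y_{23}|Y_4,X_{234})+I(X_{123};Y_4|X_4),
\label{eq:outer d}
\end{align}
\end{subequations}
and their mirror images, for some joint input distribution that meets the power constraints.
\end{theorem}

Define
\[
a_1:=\psi(\bI,\Gamma^{1}_{234}),\qquad
b_1:=\psi(\bI,\Gamma^{124}_{3}),\qquad
c:=\psi(\bI,\Gamma^{12}_{34}),\qquad
e_1:=\psi(\bI,\Gamma^{1}_{4}),
\]
and let $a_2,b_2,e_2$ be their mirror images. Independent Gaussian inputs of unit power turn~\eqref{eq:outer} into the polygon $\mathcal{R}\subset\mathbb{R}_+^2$ given by
\begin{subequations}
\label{eq:region}
\begin{align}
R_k&\le\min\{a_k,b_k\},\qquad k\in\{1,2\},\\
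R_1+R_2&\le\min\{c,\ a_1-e_1+b_2,\ a_2-e_2+b_1\}.
\end{align}
\end{subequations}
Our main result, proved in the Appendix, is the following.

\begin{theorem}
\label{thm:main}
For the channel~\eqref{eq:channel}, with any gains and any $\Sigma\succ0$:
\begin{enumerate}
\item[(i)] if $R\in\mathcal{O}$, then $[R-9.3M]^+\in\mathcal{R}$;
\item[(ii)] if $R\in\mathcal{R}$, then $[R-38.2M]^+\in\mathcal{C}_{\rm dir}$.
\end{enumerate}
Hence $\mathcal{O}$ is within $48M$ bits per user of both $\mathcal{C}_{\rm dir}$ and $\mathcal{C}_{\rm full}$.
\end{theorem}

\smallskip
{\bf Remark: The scheme and its relationship with known schemes.}
The whitened noise $\Sigma_J^{-1/2}(Y_J-\bH_{J,1234}X_{1234})$ is the sum of a vector known to source~1 and a vector known to source~2. Both vectors can be very large, but their sum has unit variance. Up to sign, the sources therefore hold nearly the same vector. They quantize vectors of this kind and relay them.

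Some of the relayed signals must be beamformed from both sources. This would normally require the sources to agree exactly on a quantization index, and the links between them may be too weak to reach agreement. Instead, both sources apply the same \emph{linear} hash to their own indices. The mismatch between their codewords is then determined by the difference of the indices and by some carry bits. These have entropy $O(M)$ per channel use, whatever $\bH$ and $\Sigma$ are, so they cost only $O(M)$ bits.

Several ingredients are borrowed. Relaying by quantization and random mapping, and its analysis by cuts, come from~\cite{adt,nnc}. Using feedback to send one description that helps both receivers is the idea of~\cite{dueck,sw}. Applying one linear map at two terminals is due to K\"orner and Marton~\cite{km}. Removing a genie of small entropy with an outer code follows~\cite{bt}. The power allocation starts from the noise-level rule of~\cite{etw}, in the matrix form of~\cite{kv}.

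\smallskip
{\bf Remark: Which parameters matter.}
The region $\mathcal{R}$ involves neither the gains from the destinations to the sources nor the correlation between $Z_1$ and $Z_2$. In the presence of direct feedback, changing these parameters moves the capacity region by at most $48M$ bits per user. The same holds for adding the cross feedback links.

Each of the other five noise correlations can have an unbounded effect, already for $M=1$. For $(Z_3,Z_4)$ this is shown in Section~\ref{sec:sym}. For $(Z_2,Z_3)$ and $(Z_2,Z_4)$, let $\bH_{2,1}=1$, let $\bH_{3,2}$ be large enough, and let all other gains vanish. The largest $R_1$ in $\mathcal{R}$ is then $\log(1+1/\mathrm{Var}[Z_2|Z_3,Z_4])$. The two remaining pairs are mirror images.

\smallskip
{\bf Remark: Extension to the broadcast channel.}
Take $\bH_{34,2}=0$ and $\bH_{1,2}=\bH_{2,1}=g\bI$, with $Z_1$ and $Z_2$ independent of each other and of $Z_{34}$. For large $g$, only the cut-set inequalities $R_k\le b_k$ and $R_1+R_2\le c$ remain in~\eqref{eq:region}. A single transmitter with feedback from both receivers can emulate the two sources. The cut-set bound of the two-receiver Gaussian broadcast channel with feedback is thus achievable to within $48M$ bits per user. This holds for every nonsingular noise covariance, with or without in-band receiver cooperation.

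\smallskip
{\bf Remark: On the feedback assumption.}
Some assumption is needed, because without feedback and cooperation the gap to~\eqref{eq:outer} is unbounded~\cite{etw,tun}. Infinite precision is not needed. Suppose that $\Sigma\succeq\sigma^2\bI$. Let each destination round its output with a dithered uniform quantizer of mean squared error $\sigma^2$ per antenna, and let it use and feed back only the rounded value. The resulting channel has additive noise with covariance between $\Sigma$ and $2\Sigma$, so each bound in~\eqref{eq:region} drops by at most $2M$. The proof of part~(ii) uses only the covariance of the noise and the finiteness of $h(Z_3)$ and $h(Z_4)$. The gap with this quantized feedback is therefore at most $50M$.

\section{The Symmetric Gaussian Noise Channel}
\label{sec:sym}

Let $M=1$ and let all noises have unit variance. As in~\cite[Sec.~IV]{tun}, the received powers are $\snr$ on the direct links and $\snr^\alpha$ on the interfering links. They are $\snr^{\beta_{\rm s}}$ between the sources and $\snr^{\beta_{\rm d}}$ between the destinations. The phases, and the links from the destinations to the sources, are arbitrary. The noises $Z_1$, $Z_2$ and $Z_{34}$ are mutually independent. We add one exponent, for the correlation $\rho:=\mathbb{E}[Z_4Z_3^*]$, by setting
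\[
1-|\rho|^2=\snr^{-\nu}.
\]
For example, an outside interferer that exceeds the thermal noise by a factor of order $\snr^\nu$ at both destinations gives this scaling. All exponents are nonnegative. The symmetric generalized degrees of freedom $d$ is the limit, as $\snr\to\infty$, of the sum-capacity divided by $2\log\snr$.

\begin{corollary}
\label{cor:gdof}
Let $\alpha\ne1$ and $m:=\max\{1,\alpha\}$. With direct or full feedback,
\begin{equation}
d=\min\Big\{\max\{m,\beta_{\rm d}\},\ \ m+\frac{\nu}{2},\ \
\frac{\max\{m,\beta_{\rm d}\}+\max\{m+\nu,\beta_{\rm s}\}-\alpha}{2}\Big\}.
\label{eq:gdof}
\end{equation}
\end{corollary}

\begin{proof}
We have
\begin{equation}
2^{a_1}=1+|\bH_{2,1}|^2+\frac{|\bH_{3,1}|^2+|\bH_{4,1}|^2-2\,\mathrm{Re}(\rho\,\bH_{3,1}\bH_{4,1}^*)}{1-|\rho|^2},
\qquad
2^{c}=\frac{\det(\Sigma_{34}+\bH_{34,12}\bH_{34,12}^*)}{1-|\rho|^2}.
\label{eq:ac}
\end{equation}
For $\alpha\ne1$ the two numerators have orders $\snr^m$ and $\snr^{2m}$. After division by $\log\snr$, the quantities $a_k$, $b_k$, $c$, $e_k$ therefore tend to $\max\{m+\nu,\beta_{\rm s}\}$, $\max\{m,\beta_{\rm d}\}$, $2m+\nu$, $\alpha$, respectively. The first limit is at least half the third, so the bound $R_k\le a_k$ does not affect $d$. Theorem~\ref{thm:main} gives~\eqref{eq:gdof}.
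\end{proof}

Formula~\eqref{eq:gdof} allows a comparison of the modes of cooperation.
\begin{itemize}
\item \emph{Output feedback alone} ($\beta_{\rm s}=\beta_{\rm d}=0$). Here
\[
d=\min\{m,\ \mathsf{V}(\alpha)+\nu/2\},
\]
where $\mathsf{V}(\alpha)=\max\{1-\alpha/2,\alpha/2\}$ is the V-curve of~\cite{suhtse}. For $\nu\ge\alpha$, feedback alone performs as well as unlimited cooperation does with independent noises.

\item \emph{Feedback and source cooperation} ($\beta_{\rm d}=0$). The links between the sources do not increase $d$ unless $\beta_{\rm s}>m+\nu$. However strong they are, $d\le m$.

\item \emph{Feedback and destination cooperation} ($\beta_{\rm s}=0$). The value $m+\nu/2$ of the $2\times2$ point-to-point channel is attained once $\beta_{\rm d}\ge m+\max\{\alpha,\nu/2\}$. Thus~\eqref{eq:gdof} is symmetric in $\beta_{\rm s}$ and $\beta_{\rm d}$ for $\nu=0$, and for no $\nu>0$.
\end{itemize}

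At $\alpha=1$ the actual gains matter. Consider output feedback alone, with $\bH_{\ell,k}=g_{\ell k}\sqrt{\snr}$ for fixed nonzero $g_{\ell k}$, where $\ell\in\{3,4\}$ and $k\in\{1,2\}$. Suppose that $\nu>0$, that $\rho\to\rho_0$, and that $g_{4k}\ne\rho_0g_{3k}$ for both $k$. By~\eqref{eq:ac}, $a_k$ has pre-log $1+\nu$. The pre-logs of $b_k$ and $e_k$ equal $1$, and $c\ge a_k$. The sum-capacity therefore has pre-log $\min\{2,1+\nu\}$. This describes the transition from pre-log one to the pre-log two found in~\cite{glsw} for perfect correlation.

\section{Conclusions}
\label{sec:conc}
When each source hears its destination, the outer bound of~\cite{tun} approximates the capacity region of the Gaussian interference channel with general in-band cooperation. The gap depends only on the number of antennas. The same problem without output feedback is left open. The results of~\cite{etw,sps} show that it requires further outer bounds.

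\section*{Appendix}

We use three standard facts. First, $\Gamma_J^{\mathcal{I}}\preceq\Gamma_{J'}^{\mathcal{I}}$ for $J\subseteq J'$. Second, on positive semidefinite matrices $\psi$ is nondecreasing in each argument and subadditive in $K$. Third,
\begin{equation}
\psi(K,\Gamma')-\psi(K,\Gamma)\ \text{ is nondecreasing in $K$ whenever }\Gamma\preceq\Gamma'.
\label{eq:mono}
\end{equation}
Indeed, for $K\succ0$ this difference equals $\psi((K^{-1}+\Gamma)^{-1},\Gamma'-\Gamma)$, and the general case follows by continuity.

\subsection*{A. Proof of part (i)}
Let $K=\mathbb{E}[X_{\mathcal{I}}X_{\mathcal{I}}^*]$. Its diagonal entries are at most $4$, so Hadamard's inequality gives
\begin{equation}
\psi(\bI+K,\Gamma)=\log\det(\bI+K)+\log\det\big((\bI+K)^{-1}+\Gamma\big)
\le|\mathcal{I}|M\log5+\psi(\bI,\Gamma).
\label{eq:power}
\end{equation}
Gaussian vectors maximize entropy and conditional entropy for given second moments. Hence $I(X_{\mathcal{I}};Y_J|X_{\mathcal{I}^c})\le\psi(\bI+K,\Gamma_J^{\mathcal{I}})$. With $\mathcal{I}=\{1\}$, using~\eqref{eq:mono} and~\eqref{eq:power}, we also get
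\[
I(X_1;Y_{23}|Y_4,X_{234})
\le\psi(\bI+K,\Gamma^1_{234})-\psi(\bI+K,\Gamma^1_4)
\le a_1-e_1+M\log5.
\]
Each bound in~\eqref{eq:outer} thus exceeds its counterpart in~\eqref{eq:region} by at most $4M\log5<9.3M$. The bounds in~\eqref{eq:region} are nonnegative, so part~(i) follows.

\subsection*{B. Choice of the beamforming matrices}
The rest of the Appendix proves part~(ii). Fix $R\in\mathcal{R}$.

\begin{lemma}
\label{lem:cov}
There are matrices $F_k\in\mathbb{C}^{2M\times M}$ and $G_k\in\mathbb{C}^{2M\times2M}$ of spectral norm at most one, with $F_k$ zero outside the rows of source $k$, such that $K_k:=F_kF_k^*+G_kG_k^*$ satisfies
\begin{equation}
\psi(F_1F_1^*,\Gamma_{234})=R_1,\qquad
\psi(K_1,\Gamma_{34})=R_1,\qquad
\psi(K_1,\Gamma_4)\le b_2-R_2+2M,
\label{eq:cov}
\end{equation}
and the mirror images of these relations.
\end{lemma}

\begin{proof}
Let $0\preceq\Gamma\preceq\Gamma'$ with $\operatorname{rank}\Gamma\le M$. Let $K_0\succeq0$ and $\psi(K_0,\Gamma')\le r\le\psi(\bI,\Gamma')$. We claim that some $K$ with $0\preceq K\preceq\bI$ satisfies $\psi(K_0+K,\Gamma')=r$ and
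\begin{equation}
\psi(K_0+K,\Gamma)\le M+\max\big\{\psi(K_0,\Gamma),\ r-\psi(\bI,\Gamma')+\psi(\bI,\Gamma)\big\}.
\label{eq:path}
\end{equation}
Put $K_*=(\bI+\Gamma)^{-1}$. Then $\psi(K_*,\Gamma)\le M$, and
\[
\psi(K_*,\Gamma')=\log\det(\bI+\Gamma+\Gamma')-\psi(\bI,\Gamma)\ge\psi(\bI,\Gamma')-\psi(\bI,\Gamma).
\]
Move $K$ linearly from $0$ to $K_*$, and then from $K_*$ to $\bI$. By continuity, $\psi(K_0+K,\Gamma')=r$ at some point of this path. If the point lies on the first segment, subadditivity gives $\psi(K_0+K,\Gamma)\le\psi(K_0,\Gamma)+M$. If it lies on the second, then~\eqref{eq:mono} gives
\[
r-\psi(K_0+K,\Gamma)\ge\psi(K_*,\Gamma')-\psi(K_*,\Gamma)\ge\psi(\bI,\Gamma')-\psi(\bI,\Gamma)-M.
\]
This proves the claim.

Apply it first to $(\Gamma,\Gamma',K_0,r)=(\Gamma_4^1,\Gamma_{234}^1,0,R_1)$, which is allowed because $R_1\le a_1$. Let $F_1$ equal $K^{1/2}$ in the rows of source~1. The first relation in~\eqref{eq:cov} holds, and by~\eqref{eq:region},
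\[
\psi(F_1F_1^*,\Gamma_4)\le M+\max\{0,\ R_1-a_1+e_1\}\le M+b_2-R_2.
\]
Apply the claim next to $(\Gamma_4,\Gamma_{34},F_1F_1^*,R_1)$, which is allowed because $\Gamma_{34}\preceq\Gamma_{234}$ and $R_1\le c$. Set $G_1=K^{1/2}$. The second relation in~\eqref{eq:cov} holds. The third follows from~\eqref{eq:path}, because $R_1-c\le-R_2$ and $\psi(\bI,\Gamma_4)\le b_2$. User~2 is treated in the same way.
\end{proof}

\subsection*{C. The signals in one channel use}
Let $\Lambda=\sqrt6\,(\mathbb{Z}+\mathrm{i}\mathbb{Z})$. Identify the group $\TT=\mathbb{C}/\Lambda$ with the centered square of side $\sqrt6$. A uniform element of $\TT$ has variance $1$ and differential entropy $\log6$. Arithmetic is in $\mathbb{C}$ unless it is marked ``mod $\Lambda$''.

Let $U_1,U_2,C_1,C_2,X_3,X_4\in\TT^M$ and $V_1,V_1',V_2,V_2'\in\TT^{2M}$ be independent and uniform. Put $P_k=F_kU_k+G_kV_k$, which has covariance $K_k$. Let $\Pi_k$ select the $M$ coordinates of source $k$. The sources send
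\begin{equation}
X_1=\Pi_1(P_1+G_2V_2')+C_1,\qquad X_2=\Pi_2(P_2+G_1V_1')+C_2.
\label{eq:inputs}
\end{equation}
Each of these is a sum of four independent terms with covariance at most $\bI$, so the power constraints hold in expectation. Define
\[
\Omega:=(V_1'-V_1,\ V_2'-V_2),\qquad D:=\Omega\bmod\Lambda.
\]
Given $D$, each of the $8M$ real coordinates of $\Omega$ has at most two possible values. Hence
\begin{equation}
H(\Omega|D)\le8M.
\label{eq:carry}
\end{equation}
With $C=(C_1,C_2)$, we can rewrite~\eqref{eq:inputs} as $X_{12}=P_1+P_2+C+\Xi$, where
\[
\Xi:=\big(\Pi_1G_2(V_2'-V_2),\ \Pi_2G_1(V_1'-V_1)\big)
\]
is a function of $\Omega$.

Let $Y_J^{(k)}$ be $Y_J$ with the entries of all nodes other than $k$ and $k+2$ set to zero. Define
\begin{equation}
\xi_{J,k}:=\Sigma_J^{-1/2}\big(\bH_{J,12}P_k+\bH_{J,k}C_k+\bH_{J,k+2}X_{k+2}-Y_J^{(k)}\big).
\label{eq:xi}
\end{equation}
Direct feedback gives source $k$ the outputs of node $k+2$, and hence also its inputs. Source $k$ can therefore compute $\xi_{J,k}$. The channel equation gives
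\begin{equation}
\xi_{J,1}+\xi_{J,2}=-\Sigma_J^{-1/2}\big(Z_J+\bH_{J,12}\Xi\big).
\label{eq:key}
\end{equation}

The symbols $U_1,U_2$ will carry the messages. Each of the other eight symbols will be produced by a \emph{relay}, which we name after that symbol. Relay $v$ runs at one node and observes a vector $\eta_v$ known there. With $\widetilde\Sigma_k:=\Sigma_{34}+\bH_{34,12}K_k\bH_{34,12}^*$, the assignment is as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccccc}
v&V_1&V_1'&V_2&V_2'&C_1&C_2&X_3&X_4\\\hline
\text{node}&1&2&2&1&1&2&3&4\\
\eta_v&\xi_{234,1}&-\xi_{234,2}&\xi_{134,2}&-\xi_{134,1}&\xi_{34,1}&\xi_{34,2}
&\widetilde\Sigma_1^{-1/2}Y_{34}^{(1)}&\widetilde\Sigma_2^{-1/2}Y_{34}^{(2)}
\end{array}
\]
Relay $v$ adds an independent dither $\delta_v$, uniform on a power of $\TT$. It then rounds each entry of $\eta_v+\delta_v$ to the nearest point of $\Lambda$. Call the result $T_v$. By the basic property of subtractive dither~\cite{zf},
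\[
T_v-\delta_v=\eta_v+E_v,
\]
where the errors $E_v$ have zero mean and covariance $\bI$. They are independent of each other and of all the symbols and noises. Finally, set
\[
\delta:=(\delta_v)_v,\qquad \Delta_k:=T_{V_k'}-T_{V_k},\qquad \Delta:=(\Delta_1,\Delta_2).
\]

\subsection*{D. The code}
Destination~3 will follow the relays in $\mathcal{M}:=\{V_1,C_1,C_2,X_4\}$. For $S\subseteq\mathcal{M}$, let $A_S$ be the symbols of the relays in $S$, let $T_S$ be their rounded observations, and let $S^c=\mathcal{M}\setminus S$. Put $O:=(Y_3,X_3,D,\delta)$.

Write $\bar h$ for entropy computed with respect to the uniform \emph{probability} measure on $\TT$-valued variables and the counting measure on $\Lambda$-valued variables. In particular, $\bar h\le0$ for $\TT$-valued variables. For $S\subseteq S'\subseteq\mathcal{M}$ define
\[
h_{S,S'}:=\bar h\big(U_1,A_S,T_{S'}\,\big|\,A_{S^c},T_{S'^c},O\big),\qquad
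\mu_1:=\min_{S\subseteq\mathcal{M}}(-h_{S,S}).
\]
Let $\mu_2$ be the mirror image of $\mu_1$. We have $H(T_{\mathcal{M}})<\infty$, because $T_{\mathcal{M}}$ has finite second moments. Also $I(U_1,A_{\mathcal{M}};O)\le h(Y_3)-h(Z_3)<\infty$, because $(X_3,D,\delta)$ is independent of $(U_1,A_{\mathcal{M}})$. The conditional densities $f_{S,S'}$ that define $h_{S,S'}$ therefore exist, and $-\infty<h_{S,S'}\le H(T_{\mathcal{M}})$.

\begin{lemma}
\label{lem:code}
The pair $[(\mu_1,\mu_2)-H(\Delta|D,\delta)]^+$ belongs to $\mathcal{C}_{\rm dir}$.
\end{lemma}

\begin{proof}
\emph{Encoding.}
We first build an inner code with $B$ blocks of $n$ channel uses, and set $N=nB$. User $k$ has $\lceil2^{Nr_k}\rceil$ messages, where $0<r_k<\mu_k$. If $\mu_k\le0$, user $k$ has a single message and nothing to decode. The suffixes $[s]$ and $[{<}s]$ refer to block $s$ and to all earlier blocks.

For every block and every message value, source $k$ has an independent uniform codeword $U_k[s]$. Relay $v$ produces
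\begin{equation}
A_v[s]=\Theta_{v,s}\,T_v[{<}s]+\Phi_{v,s}\ \bmod\Lambda.
\label{eq:hash}
\end{equation}
Here $T_v[{<}s]$ is read as the integer vector of its lattice coordinates. The matrix $\Theta_{v,s}$ and the vector $\Phi_{v,s}$ have independent uniform entries in $\TT$. All of them are drawn independently, except that
\[
\Theta_{V_k',s}=\Theta_{V_k,s},\qquad k\in\{1,2\}.
\]
The inputs are formed letter by letter as in Part~C. Let $\mathsf{Q}$ denote the codebooks, the matrices $\Theta$, the vectors $\Phi$ and the dithers. For now $\mathsf{Q}$ is random and known to all nodes.

We call the sequence of all symbols, noises and dithers actually used the \emph{run}. Condition on the messages, on all the matrices $\Theta$, on the unused source codewords, and on the earlier blocks of the run. The symbols of block $s$ are then still independent and uniform, because the used codewords and the $\Phi_{v,s}$ are fresh. Two facts follow.
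\begin{itemize}
\item The $N$ letters of the run are i.i.d., with the law of Part~C.
\item The run is independent of the messages, the matrices $\Theta$ and the unused codewords, taken together.
\end{itemize}
Moreover, by linearity of~\eqref{eq:hash},
\begin{equation}
D[s]\ \text{ is a function of }\ \Delta[{<}s]\ \text{ and }\ \mathsf{Q}.
\label{eq:Dknown}
\end{equation}

\emph{Decoding with a genie.}
Give $\Delta^N$ to destination~3. By~\eqref{eq:Dknown} it then knows $O^N$. A \emph{hypothesis} consists of a message $w$ and of lattice sequences $t=(t_v[s])$, for $v\in\mathcal{M}$ and $s\in[1:B]$. Through the codebook and~\eqref{eq:hash}, it determines candidate values of $U_1[s]$ and $A_{\mathcal{M}}[s]$.

Fix $\epsilon>0$. A hypothesis \emph{passes} block $s$ if, for all $S\subseteq S'$, the product of $f_{S,S'}$ over the $n$ candidate letters of that block is at least $2^{-n(h_{S,S'}+\epsilon)}$. The decoder outputs the message of a hypothesis that passes every block. By the law of large numbers, the true hypothesis does so with probability tending to one as $n\to\infty$.

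Now condition on the messages and the run, and consider a hypothesis with $w\ne W_1$. Its \emph{pattern} is the chain of sets
\[
S_s:=\{v\in\mathcal{M}:\ t_v[{<}s]\ne T_v[{<}s]\},\qquad s\in[1:B+1].
\]
These sets increase with $s$. There are thus at most $(B+1)^4$ patterns, and $S_s\ne S_{s+1}$ for at most four blocks.

The candidate value of $A_v[s]$ equals $A_v[s]+\Theta_{v,s}(t_v[{<}s]-T_v[{<}s])\bmod\Lambda$. It is the true value if $v\notin S_s$. It is uniform if $v\in S_s$, because a nonzero integer multiple of a uniform element of $\TT$ is uniform. These uniform values and the codewords of $w$ are all independent, since $\mathcal{M}$ contains no two relays that share a matrix.

For a fixed pattern, the probability of passing all blocks is therefore a product over $s$, whose $s$-th factor depends on $t$ only through $t_{S_{s+1}}[s]$. In the test for $(S,S')=(S_s,S_{s+1})$, all the conditioning variables have their true values. Since $f_{S,S'}$ integrates to one, the sum of the $s$-th factor over all values of $t_{S_{s+1}}[s]$ is at most $2^{n(h_{S_s,S_{s+1}}+\epsilon)}$. The expected number of passing hypotheses with $w\ne W_1$ is thus at most
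\[
(B+1)^4\,2^{\,n\left(Br_1-(B-4)\mu_1+4H(T_{\mathcal{M}})+B\epsilon\right)}.
\]
For large $B$ and small $\epsilon$, this vanishes as $n\to\infty$. The same argument applies to destination~4.

\emph{Removing the genie.}
By~\eqref{eq:Dknown} and the chain rule,
\[
H(\Delta^N|\mathsf{Q})\le\sum_{s=1}^BH\big(\Delta[s]\,\big|\,D[s],\delta[s]\big)=N\,H(\Delta|D,\delta).
\]
Together with Fano's inequality for the genie-aided decoder, this gives
\begin{equation}
\frac1N I(W_k;Y_{k+2}^N,\mathsf{Q})\ge r_k-H(\Delta|D,\delta)-o(1).
\label{eq:super}
\end{equation}
No encoder uses the genie. Repeating the inner code with independent copies of $\mathsf{Q}$ therefore creates an ordinary memoryless interference channel, with inputs $W_k$ and outputs $(Y_{k+2}^N,\mathsf{Q})$. Independent uniform random outer codes, decoded by treating interference as noise, achieve both mutual informations in~\eqref{eq:super} simultaneously.

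It remains to fix the randomness. Append an arbitrarily small fraction of idle channel uses, and let a node fall silent if it is about to exceed its energy budget. The letters of the run are i.i.d., so this happens with vanishing probability. The power constraints now hold for every realization of the common randomness, and we fix a realization with small error probability. Letting $r_k\to\mu_k$ completes the proof.
\end{proof}

\subsection*{E. Evaluation of the rates}
Let $\theta:=\log(\pi e/6)<0.51$. We use two consequences of the maximum entropy property of Gaussian vectors.
\begin{itemize}
\item[(a)] Let $T$ take values in $\Lambda^p$, and let $\delta'$ be uniform on $\TT^p$ and independent of a variable $O'$. Suppose that $T-\delta'$ is a function of $O'$ plus a vector of covariance $\sigma^2\bI$. Then $H(T|\delta',O')\le p(\log\sigma^2+\theta)$. Indeed, $(T,\delta')\mapsto T-\delta'$ is a volume-preserving bijection onto $\mathbb{C}^p$, so $H(T|\delta',O')=h(T-\delta'|O')-p\log6$.
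\item[(b)] Let $A$ be uniform on $\TT^p$, and let $Z'$ be independent of $A$ with covariance $\Sigma'\succ0$. Then
\[
-\bar h(A|LA+Z')\ge\log\det(\bI+L^*\Sigma'^{-1}L)-p\,\theta.
\]
This follows by bounding the entropy of the linear estimation error, whose covariance is $(\bI+L^*\Sigma'^{-1}L)^{-1}$.
\end{itemize}

\emph{Cost of the genie.}
By~\eqref{eq:key},
\[
\Delta_1-\delta_{V_1'}=\big(\Sigma_{234}^{-1/2}\bH_{234,12}\Xi-\delta_{V_1}\big)
+\big(\Sigma_{234}^{-1/2}Z_{234}+E_{V_1'}-E_{V_1}\big).
\]
Apply~(a) with $O'=(\Omega,\delta_{V_1})$, $p=3M$ and $\sigma^2=3$, and do the same for $\Delta_2$. With~\eqref{eq:carry}, this gives
\begin{equation}
H(\Delta|D,\delta)\le8M+6M(\log3+\theta).
\label{eq:genie}
\end{equation}

\emph{Splitting a cut.}
Fix $S\subseteq\mathcal{M}$. By~\eqref{eq:carry}, adding $\Omega$ to the conditioning lowers $h_{S,S}$ by at most $8M$. The chain rule then gives
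\begin{equation}
-h_{S,S}\ge
-\bar h(U_1,A_S\,|\,A_{S^c},T_{S^c},O,\Omega)
-H(T_{\mathcal{M}}\,|\,U_1,A_{\mathcal{M}},O,\Omega)-8M.
\label{eq:split}
\end{equation}

\emph{The second term of~\eqref{eq:split}.}
Let $O'=(U_1,A_{\mathcal{M}},X_3,Y_3,\Omega)$. By~\eqref{eq:xi}, $\xi_{234,1}$ and $\xi_{34,1}$ are functions of $O'$. Hence $T_{V_1}$ and $T_{C_1}$ contribute nothing. By~\eqref{eq:key} and~\eqref{eq:channel}, the vectors $T_{C_2}-\delta_{C_2}$ and $T_{X_4}-\delta_{X_4}$ differ from functions of $O'$ by
\[
E_{C_2}-\Sigma_{34}^{-1/2}Z_{34}
\qquad\text{and}\qquad
Z'':=E_{X_4}+\widetilde\Sigma_2^{-1/2}(\bH_{34,12}P_2+Z_{34}),
\]
respectively. Both have dimension $2M$ and covariance $2\bI$. By~(a),
\begin{equation}
H(T_{\mathcal{M}}\,|\,U_1,A_{\mathcal{M}},O,\Omega)\le4M(1+\theta).
\label{eq:penalty}
\end{equation}

\emph{The first term of~\eqref{eq:split}.}
We show that
\begin{equation}
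-\bar h(U_1,A_S\,|\,A_{S^c},T_{S^c},O,\Omega)\ge R_1-2M-3M\theta.
\label{eq:cut}
\end{equation}
Let $A$ be a subvector of $(U_1,A_S)$, and let $A^-$ be the rest of $(U_1,A_{\mathcal{M}})$. Since $\bar h\le0$ on $\TT$-valued variables, the left side of~\eqref{eq:cut} is at least $-\bar h(A|A^-,T_{S^c},O,\Omega)$. In each case below we choose an $A$ of dimension at most $3M$, and we compute a vector $LA+Z'$ from $(A^-,T_{S^c},O,\Omega)$. By~(b), it suffices to check that its log-determinant is at least $R_1-2M$. Note that doubling the noise covariance of a $2M$-dimensional observation lowers the log-determinant by at most $2M$.

\smallskip
Case 1: $V_1\notin S$. Take $A=U_1$. From $T_{V_1}$ and~\eqref{eq:xi} we compute
\[
\Sigma_{234}^{-1/2}\bH_{234,12}F_1U_1+E_{V_1}.
\]
The log-determinant is $\psi(F_1F_1^*,\Gamma_{234})=R_1$, by~\eqref{eq:cov}.

\smallskip
Case 2: $V_1\in S$, and $C_1\notin S$ or $C_2\notin S$. Take $A=(U_1,V_1)$. From $T_{C_1}$, or from $T_{C_2}$ and~\eqref{eq:key}, we compute
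\[
\Sigma_{34}^{-1/2}\bH_{34,12}P_1+E_{C_1}
\qquad\text{or}\qquad
\Sigma_{34}^{-1/2}\bH_{34,12}P_1+\Sigma_{34}^{-1/2}Z_{34}-E_{C_2}.
\]
The log-determinant is at least $\psi(K_1,\Gamma_{34})-2M=R_1-2M$.

\smallskip
Case 3: $S=\{V_1,C_1,C_2\}$. Take $A=C$. From $T_{X_4}$ and $Y_3$ we obtain $\widetilde\Sigma_2^{-1/2}Y_{34}+E_{X_4}$, and hence
\[
\widetilde\Sigma_2^{-1/2}\bH_{34,12}\,C+Z''.
\]
The log-determinant is at least
\[
\log\frac{\det(\widetilde\Sigma_2+\bH_{34,12}\bH_{34,12}^*)}{\det\widetilde\Sigma_2}-2M
\ge c-\psi(K_2,\Gamma_{34})-2M=c-R_2-2M\ge R_1-2M.
\]

\smallskip
Case 4: $S=\mathcal{M}$. Take $A=(C,X_4)$. From $Y_3$ we compute
\[
\bH_{3,124}A+(\bH_{3,12}P_2+Z_3).
\]
The log-determinant is at least $b_1-\psi(K_2,\Gamma_3)$. By the mirror image of~\eqref{eq:cov}, this is at least $R_1-2M$.

\smallskip
These cases cover every $S$, which proves~\eqref{eq:cut}. Combining~\eqref{eq:genie}--\eqref{eq:cut}, we obtain
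\[
\mu_1-H(\Delta|D,\delta)\ge R_1-(22+6\log3+13\theta)M>R_1-38.2M.
\]
The same bound holds for user~2. Lemma~\ref{lem:code} now gives part~(ii) of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
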